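# Separating Closed Semialgebraic Sets by Cubic Nash Functions, and a Barrington Theorem for Craig Interpolants on Orthants

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear Craig interpolant can be given by a function that is positive on one semialgebraic set and negative on another. Over unbounded domains polynomials do not suffice, and one turns to Nash functions, the analytic roots of polynomial equations. We ask how complicated these equations must be. We first prove that any two disjoint closed semialgebraic sets in $\mathbb R^n$ are separated by an analytic root of a *cubic* equation. No condition at infinity is needed, and quadratic equations can fail when $n\ge3$. We then study the total degree of the equation when the two sets are unions of shifted orthants labelled by a Boolean function. Up to polynomial bounds, which may involve $n$, the least degree is the branching program size of that function. For quintic equations it is the formula size, and for cubic equations it is the number of monomials over $\mathbb F_3$. Finally, for any two contradictory formulas built by $\wedge,\vee$ from at most $\ell$ non-strict inequalities of degree at most $d\ge2$ in the same $n$ variables, we obtain a Nash interpolant of degree $\ell^{O(1)}d^{O(n)}$.

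**Keywords:** Craig interpolation · Separating semialgebraic sets · Nash functions · Branching programs · Barrington's theorem

## 1 Introduction

**Background.** A Craig interpolant explains why two formulas contradict each other, using only the variables they share. This makes interpolants a standard source of abstractions in model checking [13]. For formulas built from polynomial inequalities, one usually looks for an interpolant $h(\mathbf x)>0$, where $h$ separates two semialgebraic sets. Any synthesis method must decide in which class of functions to search for $h$, and up to which degree.

In [8], Dai et al. generated nonlinear interpolants by semidefinite programming. In [9], Gan et al. showed that polynomial interpolants exist under the Archimedean condition, which forces the sets to be compact. In [10], Korda et al. bounded the degree for compact basic sets in terms of their distance. For unbounded sets a polynomial separator need not exist, and Acquistapace et al. [1] proved that its existence is decidable.

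In [20], Wu et al. reached unbounded domains with functions $h_1+h_2\sqrt{1+\|\mathbf x\|^2}$, where $h_1,h_2$ are polynomials. These functions are analytic roots of quadratic equations. However, their existence theorem requires the two sets to stay disjoint at infinity, and it gives no degree bound.

In [14], Mostowski separated arbitrary disjoint closed semialgebraic sets by Nash functions built from several square roots. In [18], Stengle showed that no fixed number of summands $q\sqrt p$, with polynomials $q$ and $p>0$, suffices in all dimensions. Bröcker and Stengle [6] studied the number of roots further. These lower bounds concern expressions of a particular shape. To our knowledge, the corresponding questions for general Nash functions have not been answered.

**Contributions.** Let $P(\mathbf x,t)$ be the minimal polynomial of a Nash function $h$ on $\mathbb R^n$. We call $\deg_tP$ the *width* of $h$, and the total degree of $P$ the *degree* of $h$. We prove three results.

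1. Width three suffices to separate any two disjoint closed semialgebraic sets (Thm. 2). This is optimal for $n\ge3$ (Exmp. 1). Unshared variables are allowed if the two projections have disjoint closures (Cor. 1).

2. For two contradictory formulas without unshared variables, built by $\wedge,\vee$ from at most $\ell$ non-strict inequalities of degree at most $d\ge2$, some Nash interpolant has degree $\ell^{O(1)}d^{O(n)}$ (Thm. 3). Its width is at most $5^{n+1}$, and at most five if one formula is a conjunction. Adjoining one square root per connective only gives a bound exponential in $\ell$.

3. Suppose the sign of $h$ on each shifted orthant $\{s_ix_i\ge1\text{ for all }i\}$ is prescribed by a possibly partial Boolean function $F(s)$. Then the least degree of $h$ is a classical complexity measure of $F$ (Thm. 4):

| Width allowed | The least degree is polynomially equivalent to |
|---|---|
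| at most $3$ | the number of monomials of $F$ over $\mathbb F_3$ |
| at most $w$, for fixed $w\ge5$ | the formula size of $F$ |
| unrestricted | the branching program size of $F$ |

Here two quantities are polynomially equivalent if each is bounded by a polynomial in $n$ and the other. The last two rows characterize non-uniform $\mathsf{NC}^1$ and $\mathsf L/\mathrm{poly}$ by degree alone. The polynomial $P$ may have exponentially many arbitrary real coefficients, and we do not assume that it is easy to evaluate.

The first result adapts an idea of Mahé [12], who passed from Mostowski's square roots to signatures of quadratic forms at the cost of a power of two. We use winding numbers, and the power of two becomes harmless modulo three. The other results use Barrington's theorem [2], and the first row of the table parallels the theory of programs over $S_3$ [3]. The new steps are a simulation of programs by analytic continuation, and a converse that extracts a small program from any Nash function of small degree.

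**Organization.** Sect. 2 gives the definitions. Sect. 3 proves that cubic interpolants exist. Sect. 4 turns programs into interpolants, and Sect. 5 turns interpolants into programs. Sect. 6 concludes. The remaining proofs are in Appx. A.

## 2 Preliminaries

We write $\mathbf x=(x_1,\dots,x_n)$ and $\mathrm i=\sqrt{-1}$. Boolean values are $\pm1$, with $1$ meaning true. For $s\in\{\pm1\}^n$, let
$$\mathrm{Ort}(s)=\{\mathbf x\mid s_ix_i\ge0\text{ for all }i\},\qquad \mathrm{Core}(s)=\{\mathbf x\mid s_ix_i\ge1\text{ for all }i\}.$$
A statement holds *generically* if it holds outside a proper algebraic subset. All constants in $O(\cdot)$ are absolute.

### 2.1 Nash Functions

**Definition 1.** A *Nash function* is a real analytic function $h:\mathbb R^n\to\mathbb R$ such that $P(\mathbf x,h(\mathbf x))\equiv0$ for some nonzero $P\in\mathbb R[\mathbf x,t]$. Taking $P$ irreducible, the *width* of $h$ is $\deg_tP$ and the *degree* of $h$ is $\deg P$.

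The degree is the complexity of $h$ in the sense of [17]. The irreducible $P$ divides every other equation of $h$, so any equation bounds both quantities. Nash functions are semialgebraic [5, Ch. 8]. They therefore extend to every real closed field containing $\mathbb R$, and their first-order properties transfer.

### 2.2 Formulas and Programs

Let $F$ be a $\pm1$-valued function on a nonempty subset of $\{\pm1\}^n$. We use three measures, each minimized over all objects that agree with $F$ on its domain.

- $\mathsf{FS}(F)$ is the number of leaves of a Boolean formula with binary $\wedge,\vee$ and negations.
- $\mathsf{BP}(F)$ is the number of nodes of a branching program. This is an acyclic directed graph with a start node, an accepting sink and a rejecting sink. Each non-sink node reads one $s_i$ and has one outgoing edge for each value.
- $\mathsf{SP}(F)$ is the number of monomials of a polynomial in $\mathbb F_3[s_1,\dots,s_n]$.

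A formula with $\ell\ge2$ leaves is equivalent to one of depth $O(\log\ell)$, and to a branching program with $\ell+2$ nodes. Every symmetric function of $m\ge2$ bits has a formula of depth $O(\log m)$. See [19] for these facts.

**Theorem 1 (Barrington [2]).** *Given a Boolean formula of depth $k$ and a $5$-cycle $\pi\in S_5$, there is a sequence of at most $4^k$ elements of $S_5$, each depending on one input bit, whose product is $\pi$ if the formula is true and the identity otherwise.*

We need programs in the following normal form.

**Definition 2.** A *swap program* of width $w$ and length $L\ge1$ moves a token among the positions $1,\dots,w$, starting from a fixed position. Its $j$-th instruction $(i_j,\epsilon_j,a_j)$ exchanges positions $a_j$ and $a_j+1$ if $s_{i_j}=\epsilon_j$. The output is $1$ if the final position is at most a fixed threshold $a_*\in\{1,\dots,w-1\}$, and $-1$ otherwise.

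**Lemma 1.** *A formula with $\ell\ge2$ leaves is equivalent to a swap program of width $5$ and length $\ell^{O(1)}$. A branching program with $S$ nodes is equivalent to a swap program of width $2S$ and length $O(S^3)$.*

### 2.3 Problem Description

A *polynomial formula* is built by $\wedge$ and $\vee$ from atoms $f\ge0$, where $f$ is a real polynomial. Atoms are counted with repetition.

**Problem 1.** Given contradictory polynomial formulas $\phi(\mathbf x,\mathbf y)$ and $\psi(\mathbf x,\mathbf z)$, find a Nash function $h(\mathbf x)$ of small width and degree such that $\phi\models h>0$ and $\psi\models h<0$. We call $h$ a *Nash interpolant*.

The next problem is the special case in which both sets are unions of cores.

**Problem 2.** Given $F$ as in Sect. 2.2, find a Nash function $h$ such that $F(s)h>0$ on $\mathrm{Core}(s)$ for every $s$ in the domain of $F$. We call $h$ a *Nash interpolant for $F$*.

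Let $N(F)$ be the least degree of a Nash interpolant for $F$. Let $N_w(F)$ be the least degree among those of width at most $w$, or $\infty$ if there is none.

## 3 Existence of Cubic Interpolants

We first treat formulas in the same variables and then allow unshared ones.

### 3.1 Interpolants without Unshared Variables

Let $\phi(\mathbf x)$ have atoms $f_1\ge0,\dots,f_\ell\ge0$, where we may assume $\ell\ge2$. Replacing $\wedge$ by $\min$ and $\vee$ by $\max$ gives a function $\Phi:\mathbb R^\ell\to\mathbb R$, and $\phi$ defines the set $A=\{\Phi(f_1,\dots,f_\ell)\ge0\}$. The function $\Phi$ commutes with every nondecreasing map applied to all of its arguments. Let $B\subseteq\mathbb R^n$ be a closed semialgebraic set disjoint from $A$.

**Lemma 2.** *There are polynomials $\mathbf u=(u_1,\dots,u_\ell)$ with*
$$\Phi(\mathbf u)\ge1\text{ on }A,\qquad\Phi(\mathbf u)\le-1\text{ on }B.\tag{1}$$
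*Let $D\ge1$ be the least possible bound on their degrees, and suppose that a polynomial formula $\psi(\mathbf x)$ defines $B$. If the atoms of $\phi$ and $\psi$ have degree at most $d\ge2$, then $D\le d^{O(n)}$. If they are linear, then $D=1$.*

Smoothing $\min$ and $\max$ with square roots gives a separator with $2^{\ell-1}$ branches, one for each choice of signs of the roots. The next lemma provides a complex polynomial whose argument detects the separator on the intended branch and stays near zero on all other branches.

**Lemma 3.** *Let $k\ge1$, $M\ge2$ and $V=\{\omega\in\mathbb R^k\mid|\omega_j|\ge1\text{ for all }j\}$. There are a complex polynomial $\Gamma(t,\omega)$ of degree less than $2^{k+1}$ and a continuous function $\alpha:\mathbb R\times V\to\mathbb R$ such that:*

1. *at every point of $\mathbb R\times V$, $\Gamma$ is a nonzero real multiple of $e^{\mathrm i\alpha}$;*
2. *$|\alpha|\le1/M$ if $t\ge1$ or some $\omega_j<0$;*
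3. *$|\alpha-2^k\pi|\le1/M$ if $t\le-1$ and all $\omega_j>0$.*

*Proof.* Put $(p_0,q_0)=(t,1)$ and
$$(p_j,q_j)=(M^2\omega_jp_{j-1}^2-q_{j-1}^2,\ p_{j-1}q_{j-1}).$$
These pairs never vanish on $\mathbb R\times V$. Let $\Gamma=p_k+\mathrm iq_k$, which has degree at most $2^{k+1}-1$.

On the real projective line, step $j$ is the map $\rho_j(r)=M^2\omega_jr-1/r$, which fixes $\infty$. If $\omega_j>0$, it increases from $-\infty$ to $+\infty$ on both half-lines, so it has topological degree $2$. If $\omega_j<0$, then $|\rho_j(r)|\ge2M$ for all $r$. In both cases $|r|\ge1$ implies $|\rho_j(r)|\ge M^2-1\ge M$.

The cotangent is a covering of the projective line with period $\pi$. Homotopy lifting gives a continuous $\tilde\alpha$ on $[0,\pi]\times V$ with $\tilde\alpha(0,\omega)=0$ and
$$\cot\tilde\alpha(\vartheta,\omega)=\rho_k\circ\dots\circ\rho_1(\cot\vartheta).$$
Define $\alpha(\cot\vartheta,\omega)=\tilde\alpha(\vartheta,\omega)$ for $0<\vartheta<\pi$. Then item 1 holds.

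If some $\omega_j<0$, then $|\cot\tilde\alpha|\ge M$ for all $\vartheta$, so $|\tilde\alpha|\le1/M$ by continuity. If all $\omega_j>0$, then $\tilde\alpha(\pi,\omega)=2^k\pi$, and $|\cot\tilde\alpha|\ge M$ on $[0,\pi/4]$ and on $[3\pi/4,\pi]$. This proves items 2 and 3. ∎

**Theorem 2 (Existence).** *With $A,B,\ell,D$ as above, there is a Nash function $h$ of width at most $3$ and degree at most $4^\ell D+3$ such that $h\ge1/3$ on $A$ and $h\le-1/3$ on $B$.*

*Proof.* Number the $k=\ell-1$ gates of $\Phi$ so that each comes after its inputs. For $\epsilon\in\{\pm1\}^k$, evaluate $\Phi$ at $\mathbf v=\ell\,\mathbf u(\mathbf x)$ with the following change. Gate $j$, on inputs $a,b$, computes
$$\omega_j=\epsilon_j\sqrt{1+(a-b)^2}$$
and outputs $(a+b+\omega_j)/2$ in place of $\max$, or $(a+b-\omega_j)/2$ in place of $\min$. This gives a continuous final output $t^\epsilon(\mathbf x)$ and a continuous vector $\omega^\epsilon(\mathbf x)\in V$.

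For $\epsilon=(1,\dots,1)$, each gate adds an error of at most $1/2$, so $|t^\epsilon-\ell\Phi(\mathbf u)|\le k/2$. For this $\epsilon$, (1) gives $t^\epsilon\ge1$ on $A$ and $t^\epsilon\le-1$ on $B$.

Apply Lem. 3 with $M=2^{k+2}$ and set
$$\theta=\sum_\epsilon\alpha(t^\epsilon,\omega^\epsilon),\qquad G=\prod_\epsilon\Gamma(t^\epsilon,\omega^\epsilon).$$
Then $G$ has no zero on $\mathbb R^n$, $e^{2\mathrm i\theta}=G/\overline G$, and
$$|\theta|\le\tfrac14\text{ on }A,\qquad|\theta-2^k\pi|\le\tfrac14\text{ on }B.\tag{2}$$

We claim that $G$ is a polynomial. Regard $\mathbf v$ and $\omega$ as variables. Every gate output is a linear form in them, so $\Gamma(t,\omega)$ becomes a polynomial $G_k(\mathbf v,\omega)$. For $j=k,\dots,1$, multiply $G_j$ by its image under $\omega_j\mapsto-\omega_j$, and replace $\omega_j^2$ by $1+(a-b)^2$. The result $G_{j-1}$ is a polynomial in $\mathbf v,\omega_1,\dots,\omega_{j-1}$ of at most twice the degree. Finally $G=G_0(\ell\,\mathbf u)$, so $\deg G\le2^{2k+1}D$.

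Since $\theta$ is continuous and $e^{2\mathrm i\theta}$ is analytic, $\theta$ is analytic. Let
$$h=\cos(2\theta/3).$$
The triple angle formula gives $|G|^2(4h^3-3h)=\operatorname{Re}(G^2)$, which bounds the width and the degree. By (2), $h\ge\cos(1/6)>1/3$ on $A$. Since $3\nmid2^k$, we have $\cos(2^{k+1}\pi/3)=-1/2$. Hence $h\le-1/2+1/6=-1/3$ on $B$. ∎

### 3.2 Interpolants with Unshared Variables

**Corollary 1.** *Let $A$ and $B$ be the closures of the sets defined by $\exists\mathbf y\,\phi(\mathbf x,\mathbf y)$ and $\exists\mathbf z\,\psi(\mathbf x,\mathbf z)$. The following are equivalent:*

1. *$A\cap B=\emptyset$;*
2. *some continuous $h(\mathbf x)$ satisfies $\phi\models h\ge1$ and $\psi\models h\le-1$;*
3. *some Nash function of width at most $3$ does so.*

*Proof.* Clearly $3\Rightarrow2\Rightarrow1$. Every closed semialgebraic set is defined by a polynomial formula [5, Thm. 2.7.2]. So Thm. 2, with $3h$ in place of $h$, gives $1\Rightarrow3$. ∎

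## 4 Synthesizing Interpolants via Swap Programs

The degree in Thm. 2 is exponential in $\ell$. We now show that a larger width can make it polynomial in $\ell$.

### 4.1 Running a Program by Analytic Continuation

We build a polynomial whose $w$ real roots represent the positions of the token. Each instruction gets a hypersurface, called its wall, across which two adjacent roots change places. On the way from the coordinate hyperplanes to $\mathrm{Core}(s)$, one crosses the walls of the instructions performed on input $s$, in the right order.

**Proposition 1.** *Let a swap program of width $w$ and length $L$ compute $F:\{\pm1\}^m\to\{\pm1\}$, and let $K\ge1$. There is a Nash function $H$ on $\mathbb R^m$ such that, for all $s$,*
$$F(s)H\ge-1\text{ on }\mathrm{Ort}(s),\qquad F(s)H\ge K\text{ on }\mathrm{Core}(s).$$
*It satisfies an equation of degree $w$ in $t$ and total degree $O(mL(L+w))$, whose leading coefficient in $t$ has no real zero.*

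*Proof.* **The walls.** In coordinates $\mathbf u$ on $\mathbb R^m$, put
$$\Pi=\prod_iu_i^2,\qquad\Lambda=2(1+\|\mathbf u\|^2)^m,\qquad g_j=\epsilon_ju_{i_j}\Pi^j\Lambda^{L+1-j},\qquad e_j=g_j-1.$$
Wall $j$ is the set $\{e_j=0\}$. Every monomial of degree at most $2m$ is bounded in absolute value by $\Lambda/2$. Therefore
$$|g_{j+1}|\le\tfrac12|g_j|,\qquad\Pi^{L+1}\le|g_L|.\tag{3}$$
In particular, the walls are pairwise disjoint.

For $\mathbf u$ off the walls, let $\mathrm{pos}(\mathbf u)$ be the final position of the token when exactly the exchanges $j$ with $e_j(\mathbf u)>0$ are performed. Suppose that $\mathbf u\in\mathrm{Ort}(s)$ and $|g_L(\mathbf u)|>1$. Then all $|g_j|>1$, so $e_j>0$ if and only if $s_{i_j}=\epsilon_j$. In this case $\mathrm{pos}(\mathbf u)$ is the final position on input $s$.

**The roots.** Let $\beta_a=a+\frac12$ for $0\le a\le w$. Define the monic polynomials
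$$P_0(t)=\prod_{a=1}^w(t-a),\qquad P_a(t)=P_0(t)\,\frac{(t-\beta_a)^2}{(t-\beta_a)^2-\frac14}\quad(1\le a<w).\tag{4}$$
Thus $P_a$ arises from $P_0$ by merging the roots $a$ and $a+1$ at $\beta_a$. Off the walls, set
$$Q(\mathbf u,t)=P_0(t)+\sum_{j=1}^L\frac{P_{a_j}(t)}{e_j(\mathbf u)^2}.$$
At each $\beta_c$, all ratios $P_a/P_0$ are nonnegative, so $Q/P_0\ge1$. The signs of $P_0(\beta_0),\dots,P_0(\beta_w)$ alternate. Hence $Q$ has one simple root $t_a(\mathbf u)$ in each interval $(\beta_{a-1},\beta_a)$. The function
$$Y(\mathbf u)=t_{\mathrm{pos}(\mathbf u)}(\mathbf u)$$
is analytic off the walls.

**Crossing a wall.** Let $\mathbf u^0$ lie on wall $j$, and put $a=a_j$. Near $\mathbf u^0$, write
$$e_j^2Q=P_a+e_j^2S,\qquad P_a=(t-\beta_a)^2U(t),$$
with $S$ analytic. We have $S(\mathbf u^0,\beta_a)/P_0(\beta_a)\ge1$ and $P_0(\beta_a)=-U(\beta_a)/4$. So $\kappa=\sqrt{-S/U}$ is positive and analytic near $(\mathbf u^0,\beta_a)$, and there
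$$e_j^2Q=U\cdot(t-\beta_a-e_j\kappa)(t-\beta_a+e_j\kappa).$$
By the implicit function theorem, the last two factors have analytic roots $t^+(\mathbf u)$ and $t^-(\mathbf u)$ near $\beta_a$. They satisfy $\operatorname{sgn}(t^\pm-\beta_a)=\pm\operatorname{sgn}e_j$. Thus $t^+$ equals $t_a$ where $e_j<0$ and $t_{a+1}$ where $e_j>0$, and $t^-$ does the opposite.

By (3), no exchange after $j$ is performed near $\mathbf u^0$, and the exchanges before $j$ bring the token to a constant position $c$. If $c=a$, then $Y=t^+$. If $c=a+1$, then $Y=t^-$. Otherwise $c$ is a simple root of $P_a$, and $Y$ is the analytic root of $P_a+e_j^2S$ near $c$. The complement of the walls is dense, so these local extensions agree. Hence $Y$ extends to an analytic function $\mathbb R^m\to[\beta_0,\beta_w]$.

**The output.** Let $H_0=\Pi^{L+1}(\beta_{a_*}-Y)/w$, and let $\mathbf u\in\mathrm{Ort}(s)$. If $|g_L|>1$, then $F(s)H_0>0$. If $|g_L|\le1$, then $|H_0|\le1$ by (3).

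On $\mathrm{Core}(s)$ we have $|g_j|\ge4^{L+1-j}$, so $\sum_je_j^{-2}<1$. By (4), all ratios $P_a/P_0$ are at least $-1/3$ at the points $c\pm\frac14$, for $c=1,\dots,w$. So $Q$ and $P_0$ have the same sign at these points, and $|t_c-c|<\frac14$. It follows that $F(s)H_0\ge\Pi^{L+1}/(4w)$ on $\mathrm{Core}(s)$. Therefore $H(\mathbf u)=H_0(4wK\mathbf u)$ satisfies both inequalities.

Finally, $H_0$ is a root of the polynomial
$$\Pi^{w(L+1)}\Big(\prod_je_j^2\Big)\,Q\big(\mathbf u,\ \beta_{a_*}-wt/\Pi^{L+1}\big),$$
which has degree $O(mL(L+w))$. Its leading coefficient in $t$ is $(-w)^w\big(\prod_je_j^2+\sum_j\prod_{i\ne j}e_i^2\big)$. This has no real zero, because the walls are disjoint. ∎

### 4.2 Degree Bounds for Polynomial Formulas

**Theorem 3 (Degree Bound).** *Let $\phi,A,B,\ell,D$ be as in Sect. 3.1. There is a Nash function $h$ with $h\ge1$ on $A$ and $h\le-1$ on $B$ that has*

1. *width at most $5$ and degree at most $\ell^{O(1)}D$, if $\phi$ is a conjunction;*
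2. *width at most $5^{n+1}$ and degree at most $(n+1)5^n\ell^{O(1)}D$, in general.*

*If $\phi(\mathbf x)$ and a polynomial formula $\psi(\mathbf x)$ defining $B$ have atoms of degree at most $d\ge2$, both degree bounds are $\ell^{O(1)}d^{O(n)}$.*

*Proof.* The restriction $F$ of $\Phi$ to $\{\pm1\}^\ell$ has a Boolean formula with $\ell$ leaves. For each $K$, Lem. 1 and Prop. 1 give a function $H$ for $F$ with a quintic equation of total degree $\ell^{O(1)}$. Take $\mathbf u$ as in (1).

If $\phi$ is a conjunction, then $\mathbf u$ maps $A$ into $\mathrm{Core}(1,\dots,1)$ and maps $B$ into the orthants with $F(s)=-1$. Take $K=3$ and $h=H(\mathbf u)-2$. The equation of $H$ stays nonzero after substitution, since its leading coefficient has no real zero.

In general, consider the maps $(u_{i_0},\dots,u_{i_n}):\mathbb R^n\to\mathbb R^{n+1}$ for all choices of indices. Their images are finitely many semialgebraic sets of dimension at most $n$, so their union is nowhere dense. Choose $(c_0,\dots,c_n)\in(-1,1)^{n+1}$ at distance $\delta>0$ from this union in the maximum norm. Then for every $\mathbf x$ there is a $k$ such that $|u_i(\mathbf x)-c_k|\ge\delta$ for all $i$.

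Put $v_i^k=(u_i-c_k)/\delta$. Take $K=n+1$ and
$$h=\sum_{k=0}^nH(\mathbf v^k).$$
For given $\mathbf x$ and $k$, let $s_i=1$ if $v_i^k>0$ and $s_i=-1$ otherwise. Then $\mathbf v^k\in\mathrm{Ort}(s)$, and $F(s)=1$ if and only if $\Phi(\mathbf u)>c_k$. By (1), $F(s)=1$ for $\mathbf x\in A$ and $F(s)=-1$ for $\mathbf x\in B$. For at least one $k$, the point $\mathbf v^k$ lies in the core. Hence $h\ge(n+1)-n=1$ on $A$, and likewise $h\le-1$ on $B$.

Let $a_k(\mathbf x)$ be the leading coefficient of the quintic equation of the $k$-th summand. Then $h$ is a root of
$$\prod_ka_k^{5^n}\prod_{r_0,\dots,r_n}(t-r_0-\dots-r_n),$$
where $r_k$ runs over the five roots of that equation. The second product is symmetric in each group of five roots and has degree $5^n$ in each root. So the whole expression is a polynomial of degree at most $5^n$ in the coefficients of each quintic. This proves item 2, and Lem. 2 gives the last claim. ∎

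## 5 Characterizing the Degree on Orthants

We now prove converses for Problem 2. Throughout this section, $n\ge2$.

### 5.1 Extracting a Program from an Interpolant

The plan is to follow $h$ from the origin to a point of $\mathrm{Core}(s)$, keeping track of which real root of its equation it is. We choose the endpoint with coordinates of different infinite sizes. The $2^n$ paths then become conjugate under field automorphisms, so one short list of algebraic elements describes all of them. Orderings of this kind are a classical tool in separation theory, see [1].

Let $C$ be the field of Hahn series
$$\xi=\sum_{\gamma\in\mathbb Q^{n+1}}\xi_\gamma\,T_0^{\gamma_0}\cdots T_n^{\gamma_n},\qquad\xi_\gamma\in\mathbb C,$$
in which every nonempty subset of the support has a lexicographically largest element. It is algebraically closed [11]. The series with real coefficients form a real closed field $R$, ordered by the sign of the leading coefficient. Let $R_0$ and $C_0$ be the corresponding fields of series without $T_0$.

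Put $\mathbf T=(T_1,\dots,T_n)$ and $\varepsilon=1/T_0$. Each $T_i$ exceeds every real number, and $\varepsilon>0$ is smaller than every positive element of $R_0$.

For $b\in\mathbb Z^n$, let $\sigma_b$ multiply each $\xi_\gamma$ by $\exp(\pi\mathrm i\sum_{j\ge1}b_j\gamma_j)$. Let $\iota$ multiply each $\xi_\gamma$ by $\exp(\pi\mathrm i\gamma_0)$. These are commuting automorphisms of $C$ over $\mathbb C$. The map $\iota$ fixes $C_0$ and sends $\varepsilon$ to $-\varepsilon$.

We identify $s\in\{\pm1\}^n$ with $b\in\{0,1\}^n$ through $s_j=(-1)^{b_j}$. Then $\sigma_b$ preserves $C_0$, fixes $\varepsilon$, and sends $\mathbf T$ to $s\mathbf T=(s_1T_1,\dots,s_nT_n)$.

**Lemma 4.** *Let $\xi\in C$ be algebraic of degree at most $E$ over $\mathbb R(T_0,\dots,T_n)$. As functions of $b\in\{0,1\}^n$, the predicates "$\sigma_b\xi\in R$" and "$\sigma_b\xi\in R$ and $\sigma_b\xi>0$" have formulas of depth $O(\log(nE))$.*

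*Proof.* A function of $\sum_ja_jb_j$ modulo $q\le2E$, with integers $a_j$, is a symmetric function of at most $2nE$ bits: repeat each $b_j$ exactly $(a_j\bmod q)$ times. So it has depth $O(\log(nE))$.

The automorphisms $\sigma_{2b}$ fix $\mathbb R(T_0,\dots,T_n)$ and hence permute the conjugates of $\xi$. Therefore the group $J=\{b\in\mathbb Z^n\mid\sigma_{2b}\xi=\xi\}$ has index $e\le E$.

Since $\overline{\sigma_b\xi}=\sigma_{-b}\overline\xi$, we have $\sigma_b\xi\in R$ if and only if $\sigma_{2b}\xi=\overline\xi$. The solutions $b$, if there are any, form a coset of $J$. Decomposing $\mathbb Z^n/J$ into cyclic groups describes this coset by at most $\log_2E$ linear congruences with moduli at most $E$. This settles the first predicate.

If $\xi\ne0$, let $\gamma$ be its leading exponent. From $e\mathbb Z^n\subseteq J$ we get $e\gamma_j\in\mathbb Z$ for $j\ge1$. So the leading coefficient of $\sigma_b\xi$ depends only on $\sum_j(e\gamma_j)b_j$ modulo $2e$. This settles the second predicate. ∎

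**Proposition 2.** *If $F$ has a Nash interpolant of width $w$ and degree $d$, then*
$$\mathsf{BP}(F)\le(nd)^{O(1)},\qquad\mathsf{FS}(F)\le(nd)^{O(\log2w)}.$$

*Proof.* Let $h$ be the interpolant and $P$ its minimal polynomial. The resultant $\Delta(\mathbf x)=\operatorname{Res}_t(P,\partial_tP)$ is nonzero and has degree at most $2d^2$. Where $\Delta\ne0$, the polynomial $P(\mathbf x,\cdot)$ has degree $w$ and only simple roots. So the rank of $h$ among the real roots, counted from below, is constant on every segment that avoids $\{\Delta=0\}$. This statement transfers to $R$. Put $\eta_s(\lambda)=h(\lambda s\mathbf T)$ for $\lambda\in R$.

**Analytic continuation.** Let $c\in R_0$. The derivatives $\eta_s^{(j)}(c)$ lie in $R_0$. Taylor's inequality transfers from $\mathbb R$ to $R_0$, and from there to $R$. For each $N$, it bounds the remainder of order $N$ at $c\pm\varepsilon$ by $C_N\varepsilon^{N+1}$, with $C_N\in R_0$. Only $0$ is smaller in absolute value than all powers of $\varepsilon$. Hence
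$$\eta_s(c\pm\varepsilon)=\sum_{j\ge0}\frac{\eta_s^{(j)}(c)}{j!}(\pm\varepsilon)^j.$$
For $c=0$ the coefficients are $h_j(s\mathbf T)$, where $h_j$ is the homogeneous part of degree $j$ of the Taylor series of $h$ at the origin. With $\xi_0=h(\varepsilon\mathbf T)$, we obtain
$$\eta_s(c-\varepsilon)=\iota\,\eta_s(c+\varepsilon),\qquad\eta_s(\varepsilon)=\sigma_b\xi_0.\tag{5}$$

**Data independent of the input.** Let $Z\subset C_0$ be the set of roots of $\lambda(\lambda-1)\Delta(\lambda\mathbf T)$, so $|Z|\le2d^2+2$. For $c\in Z$, let $X_c\subset C$ be the set of the $w$ roots of $P((c+\varepsilon)\mathbf T,t)$. Note that $\xi_0\in X_0$. For every input $s$:

- $\sigma_bZ$ is the set of roots of $\lambda(\lambda-1)\Delta(\lambda s\mathbf T)$;
- $\sigma_bX_c$ is the set of roots of $P((\sigma_bc+\varepsilon)s\mathbf T,t)$;
- $\sigma_b\iota X_c$ is the set of roots of $P((\sigma_bc-\varepsilon)s\mathbf T,t)$.

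The elements of $Z$, $X_c$ and $\iota X_c$ have degree at most $2d^3$ over $\mathbb R(T_0,\dots,T_n)$. Their pairwise differences have degree at most $4d^6$.

Call a predicate of $s$ *shallow* if it has a formula of depth $O(\log(nd))$. Lem. 4 makes the realness and the order of these elements after applying $\sigma_b$ shallow. Conjunction, disjunction and counting over $(nd)^{O(1)}$ predicates preserve shallowness, and we nest these operations only a bounded number of times.

Let $0=c_0<c_1<\dots<c_r=1$ be the elements of $\sigma_bZ$ that lie in $R$ between $0$ and $1$. They depend on $s$, as does $r$. For $X=X_c$ or $X=\iota X_c$, say that $\xi\in X$ *has rank $k$* if $\sigma_b\xi$ is the $k$-th smallest element of $\sigma_bX\cap R$. The predicates "$j<r$", "$\sigma_bc=c_j$" and "$\xi$ has rank $k$" are all shallow.

**The program.** For $1\le j\le r$, let $k_j$ be the constant rank of $\eta_s(\lambda)$ among the real roots for $\lambda\in(c_{j-1},c_j)$. This interval contains $c_{j-1}+\varepsilon$ and $c_j-\varepsilon$. By (5), $k_1$ is the rank of $\xi_0$ in $X_0$.

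For $1\le j\le|Z|$, define a Boolean $w\times w$ matrix $M_j(s)$. If $j\ge r$, it is the identity. If $j<r$, its entry $(k,k')$ is true when there are $c\in Z$ and $\xi\in X_c$ such that
$$\sigma_bc=c_j,\qquad\iota\xi\text{ has rank }k\text{ in }\iota X_c,\qquad\xi\text{ has rank }k'\text{ in }X_c.$$
All entries are shallow. Each row has at most one true entry, because $j$ determines $c$ and then $k$ determines $\xi$. For $j<r$, the choice $\xi=\sigma_b^{-1}\eta_s(c_j+\varepsilon)$ and (5) show that the entry $(k_j,k_{j+1})$ is true. Thus $M_1,\dots,M_{|Z|}$, applied in order, carry $k_1$ to $k_r$.

The point $(1-\varepsilon)s\mathbf T$ lies in $\mathrm{Core}(s)$ over $R$. So, for $s$ in the domain of $F$, the value $F(s)$ is the sign of $\sigma_b\xi$, where $\xi\in\iota X_1$ has rank $k_r$. For each possible value of $k_r$, this is a shallow predicate.

A branching program can store the pair $(j,k)$ and find the next rank by evaluating at most $w\le d$ shallow predicates. It has $(nd)^{O(1)}$ nodes. Alternatively, multiplying the matrices in a balanced tree gives a formula of depth $O(\log(nd)+\log|Z|\cdot\log2w)$. ∎

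### 5.2 Interpolants of Width at Most Three

For a cubic equation, the rank of the analytic root can be tracked modulo three by Cauchy indices. This gives a much stronger restriction.

**Proposition 3.** *If $F$ has a Nash interpolant of degree $d$ and width at most $3$, then $\mathsf{SP}(F)=O(d^2)$. If the width is at most $2$, then $\mathsf{SP}(F)\le4$.*

### 5.3 The Characterization

**Theorem 4 (Characterization).** *Let $n\ge2$, and let $F$ be a $\pm1$-valued function on a nonempty subset of $\{\pm1\}^n$. Then:*

1. *$N(F)\le(n\,\mathsf{BP}(F))^{O(1)}$ and $\mathsf{BP}(F)\le(nN(F))^{O(1)}$;*
2. *for $w\ge5$, $N_w(F)\le(n\,\mathsf{FS}(F))^{O(1)}$ and $\mathsf{FS}(F)\le(nN_w(F))^{O(\log w)}$;*
3. *$N_3(F)\le4n\,\mathsf{SP}(F)+3$ and $\mathsf{SP}(F)=O(N_3(F)^2)$.*

*Proof.* The second inequality of each item follows from Prop. 2 or Prop. 3. The first inequalities of items 1 and 2 follow from Lem. 1 and Prop. 1.

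For item 3, write $F\equiv m_1+\dots+m_r\pmod3$, where $r=\mathsf{SP}(F)$ and each $m_j$ is a multilinear monomial with coefficient $\pm1$. Put
$$\theta=\sum_j\arctan(2r\,m_j(\mathbf x)),\qquad G=\prod_j(1+2r\,\mathrm i\,m_j(\mathbf x)),\qquad h=\sin(4\theta/3).$$
On $\mathrm{Core}(s)$, $\theta$ is within $1/2$ of $\frac\pi2\sum_jm_j(s)$. So $h$ is within $2/3$ of $F(s)\sqrt3/2$ and has the sign $F(s)$. Its equation $|G|^4(3h-4h^3)=\operatorname{Im}(G^4)$ has degree at most $4nr+3$. ∎

**Example 1.** Let $n\ge3$, $\phi=\bigwedge_i(x_i\ge1)$ and $\psi=\bigvee_i(x_i\le-1)$. Every Nash interpolant of this pair is one for the conjunction
$$F(s)=2\prod_i\frac{1+s_i}2-1.$$
Reduction by $s_i^2=1$ does not increase the number of monomials, and the multilinear representation over $\mathbb F_3$ is unique. Hence $\mathsf{SP}(F)\ge2^n-1>4$. We conclude:

- No interpolant has width at most two, by Prop. 3. This excludes every analytic function $h_1+h_2\sqrt q$ with polynomials $h_1,h_2,q$, including the form used in [20].
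- Interpolants of width three exist by Thm. 2, but all have degree $\Omega(2^{n/2})$.
- Some interpolant of width at most five has degree $n^{O(1)}$, by Thm. 3.

**Remark 1.** Almost all total functions $F$ need branching programs of size $\Omega(2^n/n)$, by counting. For these, every Nash interpolant has degree $2^{\Omega(n)}$. Analyticity is essential here. For any $F$, the function equal to $F(s)\prod_ix_i^{2k}$ on $\mathrm{Ort}(s)$ is $C^{2k-1}$ and satisfies an equation of degree $4kn$.

Thm. 4 also explains why polynomial degree bounds are hard to prove or refute when there are unshared variables. Call a contradictory pair $\phi(\mathbf x,\mathbf y),\psi(\mathbf x,\mathbf z)$ *propositional* if all atoms have the form $v\ge1$ or $v\le-1$, and each formula has the conjunct $(v\ge1\vee v\le-1)$ for each of its variables $v$. The following is an analogue, for degree, of Mundici's theorem on the size of Boolean interpolants [15]. Recall that $\mathsf L/\mathrm{poly}$ is the class of languages with branching programs of polynomial size.

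**Corollary 2.** *All propositional pairs have Nash interpolants of degree polynomial in their number of atoms if and only if any two disjoint languages in $\mathsf{NP}/\mathrm{poly}$ are separated by a language in $\mathsf L/\mathrm{poly}$.*

## 6 Conclusions and Future Work

Passing from quadratic to cubic equations removes every condition at infinity from the separation of disjoint closed semialgebraic sets. Passing to quintic equations can lower the degree exponentially. On unions of shifted orthants, the least degree is determined up to a polynomial by Boolean complexity.

Three questions remain open. First, we have no characterization at width four. Second, we do not know whether the factor $5^n$ in Thm. 3 is needed, even for linear formulas. Third, our bounds concern degrees, and we have not studied coefficient sizes or how a verification tool should represent the chosen analytic root.

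## A Omitted Proofs

### Proof of Lem. 1

For a formula, reduce the depth to $O(\log\ell)$ and apply Thm. 1 with a cycle sending $5$ to $1$. Each factor is one of two permutations, selected by a bit. Write each of the two as a product of at most ten adjacent transpositions, conditioned on the corresponding value of the bit. Start the token at $5$ and take $a_*=1$.

For a branching program, we use a standard reduction from forests to permutations, cf. [7]. Identify the nodes with the positions $S+1,\dots,2S$. Start the token at the start node and take $a_*=S$.

A *round* goes through all edges and exchanges the two ends of each edge that is consistent with the input. The consistent edges form two trees, one containing each sink. Multiplying a permutation by a transposition that joins two of its cycles merges those cycles. So a round permutes each tree in a single cycle.

Perform $S$ rounds, and after round $j$ exchange the accepting sink with position $j$. If the start node lies in the accepting tree, the token is at the accepting sink after some round. It then moves to a position $j\le S$ and stays there. Otherwise it never leaves the rejecting tree.

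We have used $O(S^2)$ transpositions, each a product of $O(S)$ adjacent ones. An unconditional exchange is simulated by two instructions with opposite conditions. ∎

### Proof of Lem. 2

We may assume $B\ne\emptyset$. Write $\mathbf f=(f_1,\dots,f_\ell)$. The function $-2/\Phi(\mathbf f)$ is positive, continuous and semialgebraic on the closed set $B$. Such a function is bounded by some $W=c(1+\|\mathbf x\|^2)^e$ [5, Prop. 2.6.2]. The polynomials $u_i=Wf_i+1$ satisfy (1), since $\Phi(\mathbf u)=W\Phi(\mathbf f)+1$.

In the linear case, the image of $B$ under $\Phi(\mathbf f)$ is a finite union of affine images of closed polyhedra. It is therefore closed in $\mathbb R$ and contained in $(-\infty,0)$, so $W$ can be constant.

For degree $d\ge2$ and large $\rho$, let $\mu(\rho)>0$ be the minimum of $-\Phi(\mathbf f)$ on $B\cap\{\|\mathbf x\|^2\le\rho\}$. The condition $t\ge\mu(\rho)$ is expressed by
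$$\exists\mathbf x.\ \psi(\mathbf x)\wedge\|\mathbf x\|^2\le\rho\wedge\Phi(f_1+t,\dots,f_\ell+t)\ge0.$$
Eliminating one block of $n$ quantifiers gives a description by nonzero polynomials in $(\rho,t)$ of degree at most $E=d^{O(n)}$, independently of the number of atoms [4, Thm. 14.16]. The boundary point $(\rho,\mu(\rho))$ is a zero of one of them. Cauchy's bound for nonzero roots then gives $\mu(\rho)\ge c'\rho^{-E}$ for large $\rho$, with $c'>0$. So we may take $e=E$. ∎

### Proof of Prop. 3

For a real rational function $f(\lambda)$, the Cauchy index $\operatorname{Ind}(f)$ is half the sum of the jumps of $\operatorname{sgn}f$ at the poles of $f$ in $(0,1)$. For a real root $u$ of a cubic with distinct roots, put
$$z=\sum_{u'}\operatorname{sgn}(u-u'),$$
where $u'$ runs over the other real roots. Thus $z\in\{-2,0,2\}$ is determined by its class modulo $3$.

**Lemma 5.** *Let $p,q\in\mathbb R[\lambda]$ with $q\ne0$, and let $u:\mathbb R\to\mathbb R$ be analytic with $u^3-3pu-2q=0$. Suppose that $\delta=p^3-q^2$ is nonzero at $0$ and $1$, and that $\delta=\delta_0^2\delta_1$ in $\mathbb R[\lambda]$ with $\delta_1$ squarefree. Then $\zeta=z\operatorname{sgn}\delta_0$ satisfies*
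$$\zeta(1)-\zeta(0)\equiv2\operatorname{Ind}\Big(\frac q{\delta_0}\Big)+2\operatorname{Ind}\Big(\frac q{\delta_0\delta_1}\Big)\pmod3.$$

*Proof.* Put $U=u/2$ and $E=3p-3U^2$. The roots of the cubic are $2U$ and $-U\pm\sqrt E$. Hence
$$q=U(U^2-E),\qquad27\delta=E(9U^2-E)^2.$$
Define the meromorphic functions $\rho=E/U^2$ and $\tau=\delta_0/(U^3(9-\rho))$. Then
$$\rho=27\tau^2\delta_1,\qquad q\delta_0=U^6\tau(1-\rho)(9-\rho),\qquad\frac{q^2}\delta=\frac{27(1-\rho)^2}{\rho(9-\rho)^2}.\tag{6}$$
Let $g=\operatorname{sgn}(q\delta_0)+\operatorname{sgn}(q\delta_0\delta_1)$. Outside a finite subset of $[0,1]$,
$$\zeta=\begin{cases}2\operatorname{sgn}\tau&\text{if }0<\rho<9,\\0&\text{otherwise,}\end{cases}\qquad g=\begin{cases}2\operatorname{sgn}\big(\tau(1-\rho)(9-\rho)\big)&\text{if }\rho>0,\\0&\text{otherwise.}\end{cases}$$

Fix $c\in(0,1)$. If $\rho(c)$ is finite and nonzero, then so is $\tau(c)$. This follows from (6), because $\delta_1$ has order $0$ or $1$ at $c$. There are three cases in a punctured neighbourhood of $c$.

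- If $\rho(c)\notin\{0,9\}$, including the case of a pole, then $\zeta$ is constant.
- If $\rho(c)=0$, then $\zeta=g$.
- If $\rho(c)=9$, then $\zeta=\operatorname{sgn}\tau\cdot(1+\operatorname{sgn}(9-\rho))$ and $g=-2\operatorname{sgn}\tau\cdot\operatorname{sgn}(9-\rho)$. So $\zeta-g\equiv\operatorname{sgn}\tau(c)$ is constant modulo $3$.

The function $\zeta$ is constant near $0$ and near $1$. By (6), $\zeta(1)-\zeta(0)$ is therefore congruent to the sum of the jumps of $g$ at the poles of $q^2/\delta$.

Since $\delta_1$ is squarefree, these are exactly the poles of $q/(\delta_0\delta_1)$. They include all poles of $q/\delta_0$. At the remaining ones, $q/\delta_0$ is finite and nonzero, so its sign does not jump. The formula follows. ∎

We now prove the proposition. Call a function $\mathbb R^n\to\mathbb F_3$ *$r$-sparse* if it generically equals a sum of at most $r$ signs of nonzero polynomials. Such sums over $\mathbb Z$ are studied in [16]. Sparsity bounds add under sums and multiply under products.

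Let $h$ be the interpolant. It suffices to show that $\operatorname{sgn}h$ is $r$-sparse for the claimed $r$. Indeed, consider the polynomials in such a sum, together with an equation of the exceptional set. Choose $\mathbf x^*\in[1,\infty)^n$ at which the lexicographically leading term of each exceeds, in absolute value, the sum of the absolute values of its other terms. At $s\mathbf x^*\in\mathrm{Core}(s)$, the sign of each polynomial is a signed monomial in $s$. Hence $\mathsf{SP}(F)\le r$.

Write the minimal polynomial of $h$ as $P=\sum_ja_j(\mathbf x)t^j$. We have $a_0\ne0$ because $h\ne0$. At width one, $\operatorname{sgn}h=\operatorname{sgn}(-a_0a_1)$ generically.

At widths two and three, we will factor a nonzero polynomial as $\delta=\delta_0^2\delta_1$ in $\mathbb R[\mathbf x]$, with $\delta_1$ squarefree. Sparsity is invariant under translation, so we may assume $\delta(0)\ne0$. Then $\delta_1(\lambda\mathbf x)$ is squarefree in $\mathbb R[\mathbf x,\lambda]$: it is not divisible by $\lambda$, and $\mathbf x\mapsto\lambda\mathbf x$ is an automorphism of $\mathbb R[\mathbf x,\lambda^{\pm1}]$. So for generic $\mathbf x$ it is squarefree in $\lambda$.

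**Width two.** The analytic function $u=2a_2h+a_1$ satisfies $u^2=\delta$, where $\delta=a_1^2-4a_0a_2$. On a generic line through the origin, $\delta_1=(u/\delta_0)^2$ is squarefree and is the square of a meromorphic function. So $u/\delta_0$ has no real zero or pole on that line. Thus $\operatorname{sgn}u=\pm\operatorname{sgn}\delta_0$ generically, with the sign fixed at the origin. With $\chi=\operatorname{sgn}(u^2-a_1^2)=\operatorname{sgn}(-a_0a_2)$, we generically have
$$2\operatorname{sgn}(a_2h)=(1+\chi)\operatorname{sgn}u-(1-\chi)\operatorname{sgn}a_1.$$
Since $2\equiv-1\pmod3$, $\operatorname{sgn}h$ is $4$-sparse.

**Width three.** The analytic function $u=3a_3h+a_2$ satisfies $u^3-3pu-2q=0$, with polynomials $p,q$ of degree $O(d)$. This cubic is irreducible over $\mathbb R(\mathbf x)$, so $q$ and $\delta=p^3-q^2$ are nonzero. For generic $\mathbf x$, Lem. 5 applies on the line $\lambda\mathbf x$. It expresses $\zeta(\mathbf x)-\zeta(0)$ modulo $3$ through two Cauchy indices.

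We use Sturm's theorem [4, Thm. 2.58]. If $f_0(0)f_0(1)\ne0$, then $\operatorname{Ind}(f_1/f_0)$ is the number of sign variations at $0$, minus the number at $1$, of the signed remainder sequence of $f_0,f_1$.

Compute the two remainder sequences over $\mathbb R(\mathbf x)$. They have $O(d)$ terms and specialize correctly at generic $\mathbf x$. Evaluate one of them at $\lambda=0$ or $\lambda=1$ and delete the terms that vanish identically. This leaves rational functions $r_0,\dots,r_N$ of $\mathbf x$, and twice their number of sign variations is generically $N-\sum_j\operatorname{sgn}(r_{j-1}r_j)$. The sign of a rational function is that of its numerator times its denominator. Hence $\zeta$ is $O(d)$-sparse, and so is $z=\zeta\operatorname{sgn}\delta_0$.

Generically, $\operatorname{sgn}h$ is determined by $z$ and the signs of $\delta,a_0,a_1,a_2,a_3$. If $\delta<0$, then $h$ is the only real root and has the sign of $-a_0a_3$. If $\delta>0$, all three roots are real. Then Descartes' rule gives the exact number of positive roots, and $z\operatorname{sgn}a_3$ gives the rank of $h$.

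Every function $\mathbb F_3^6\to\mathbb F_3$ is a polynomial of degree at most two in each variable. Therefore $\operatorname{sgn}h$ is $O(d^2)$-sparse. ∎

### Proof of Cor. 2

The projections of a propositional pair are disjoint unions of cores. So its Nash interpolants are those for a partial function $F$, where $F^{-1}(1)$ and $F^{-1}(-1)$ are defined by existentially quantified Boolean formulas of the same size. By Thm. 4, a polynomial bound on the degree is equivalent to a polynomial bound on $\mathsf{BP}(F)$.

Assume such a bound, and take two disjoint languages in $\mathsf{NP}/\mathrm{poly}$. By the Cook–Levin construction, their words of each length arise from a propositional pair of polynomial size. The resulting branching programs define a separating language in $\mathsf L/\mathrm{poly}$.

Conversely, suppose that there is no such bound. Choose pairs with $\ell_1<\ell_2<\cdots$ atoms whose functions $F_k$ satisfy $\mathsf{BP}(F_k)>\ell_k^k$. Pad the input of $F_k$ with unused bits to length $\ell_k$. Then $\bigcup_kF_k^{-1}(1)$ and $\bigcup_kF_k^{-1}(-1)$ are disjoint languages in $\mathsf{NP}/\mathrm{poly}$, and no language in $\mathsf L/\mathrm{poly}$ separates them. ∎
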